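# Second-order abstractions of controlled diffusions with $C^{1,1}$ data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a grid based abstraction is governed by the order with which its error decreases with the cell size. We construct abstractions of nonlinear systems driven by Brownian motion whose error is quadratic in the cell size, up to a logarithmic factor. We treat finite horizon problems without state constraints, with a finite input alphabet, and with bounded data whose first derivatives are bounded and Lipschitz continuous. The noise may be degenerate and may depend on both state and input. In dimension $n$, we compute the optimal expected cost at one state to within $\varepsilon$ in $\tilde O(\varepsilon^{-n/2-5})$ arithmetic operations, together with an $\varepsilon$-optimal randomized controller that observes the noise. A randomized algorithm does the same for all states in a cube in $\tilde O(\varepsilon^{-n/2-8})$ operations. Every algorithm needs $\Omega(\varepsilon^{-n/2})$ evaluations of the data in the worst case. If the disturbances are adversarial rather than random, the Strong Exponential Time Hypothesis excludes all exponents below $n-2$ for Turing machines.

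**Index terms:** abstraction, controlled diffusion, degenerate Bellman equation, adjoint equation, curse of dimensionality.

## I. Introduction

Finite models of continuous systems make it possible to solve verification and synthesis problems by discrete algorithms [1], [2]. Most such models are built on a grid. If a grid of width $h$ in $\mathbb R^n$ causes an error of order $h^p$, then accuracy $\varepsilon$ requires about $\varepsilon^{-n/p}$ cells. The order $p$ therefore decides how severe the curse of dimensionality is.

Reißig [3] achieved order $2$ in the over-approximation of attainable sets of cells. He encloses each cell in a strongly convex set, proves that the attainable sets of the latter stay convex for some time, and transports their supporting half-spaces by the adjoint equation. His method enumerates input sequences and applies to undisturbed systems. He names the inclusion of disturbances as a remaining task.

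In this paper we ask whether order $2$ can be had for the solution of an entire control problem in the presence of disturbances. We consider the system

$$dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dB_t,\qquad X_0=x\in\mathbb R^n, \tag{1}$$

where $B$ is an $m$-dimensional Brownian motion and the input $u$ takes values in a finite set $U$. The cost and the value function are

$$J(x,u)=\mathbb E\Big[\int_0^T\ell(X_t,u_t)\,dt+g(X_T)\Big],\qquad V(x)=\inf_u J(x,u). \tag{2}$$

The matrix $\sigma$ may be singular, so $V$ can have kinks however smooth the data are.

The standard finite models of (1) are Markov chains, or equivalently, monotone schemes for the Bellman equation [4]. Their error analysis is due to Krylov [5], [6] and was extended in [7], [8]. For Lipschitz data and suitable stencils the order is $1/2$ [6], which means $\varepsilon^{-2n}$ cells. We know of no published error bound of order above $1$ for the general problem (1), (2), even with smoother data. Sampling methods can do much better when the noise regularizes, e.g. [9]. For undisturbed systems, max-plus methods represent the value function as an envelope of paraboloids [10], [11], and about $\varepsilon^{-n/2}$ of these are necessary [12]. Noise obstructs that approach, since the expectation of an envelope of few paraboloids is not again such an envelope.

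We show that for bounded data of class $C^{1,1}$ the problem (1), (2) has an abstraction of order $2$, up to a logarithmic factor. The abstraction can be solved in a number of sweeps through the grid whose exponent does not depend on $n$. The resulting operation counts have exponents $n/2+5$ for one initial state and $n/2+8$ for all states in a cube. They are optimal up to the additive constants. Under the Strong Exponential Time Hypothesis (SETH), further smoothness cannot lower the exponent below $n/2-1$, and adversarial disturbances raise it to at least $n-2$.

Our approach follows the geometry of [3]. We bound the cost-to-go from above by translates of one round function, which plays the role of the strongly convex superset, and we let the center of that function move. This defines an auxiliary control problem in which drift and covariance of the center are chosen freely, at a price. A concavity property, the counterpart of the convexity of attainable sets, shows that the adjoint equation moves the center without any loss. Paraboloids lack this property when $\sigma$ is nonlinear in the state, and we restore it by a quartic correction. The dynamics of the auxiliary problem are invariant under translations and its costs are semiconcave. Blurring it at scale $h$ therefore costs $O(h^2)$ in total, rather than at every step.

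Several ingredients are known. Upper envelopes of this kind are the sup-convolutions of [13]. The duality between smooth subsolutions and occupation measures is from [14], and subsolutions are smoothed in [5]. They are restricted to a finite basis in approximate linear programming [15]. Markov controls are recovered from occupation measures in [16]. Our solver combines the methods of [17] and [18]. The passage from average to pointwise accuracy in Theorem 2 resembles a device used for shortest paths [19].

Section II introduces notation and assumptions. Section III presents the abstraction and the algorithms. It relies on one proposition whose proof is postponed to Section IV. Section V contains the examples that give the lower bounds.

## II. Preliminaries

### A. Basic notation

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $M^*$ for the transpose, and $M_k$ for the $k$th column of $M$. The operator $\nabla$ acts on the space variable. Second derivatives of $C^{1,1}$-functions are understood almost everywhere.

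The letter $C$ denotes constants that depend only on $n$, $m$, $|U|$, $T$ and the bound $\Lambda$ introduced below, and $\tilde O$ also hides powers of $\log(1/\varepsilon)$. We assume that $\varepsilon$ is small. It suffices to prove error bounds of the form $C\varepsilon$.

### B. Controlled diffusions

An input signal is *admissible* if it is progressively measurable with respect to the filtration of $B$. A *controller* may also use randomness that is independent of $B$. Conditioning on the latter shows that its expected cost is at least $V(x)$. We assume the following throughout.

**(H)** *The set $U$ is finite. For each $u\in U$, the maps $b(\cdot,u)$, $\sigma(\cdot,u)$, $\ell(\cdot,u)$ and $g$ and their first derivatives are bounded by $\Lambda$, and these derivatives have Lipschitz constant $\Lambda$.*

Initial states lie in $[-1,1]^n$. By adding constants we arrange $\ell,g\ge0$. We then multiply the data by a cutoff function that equals $1$ on a cube of side $C\log(1/\varepsilon)$, and extend them periodically with an integer period of the same order. As $b$ and $\sigma$ are bounded, the state leaves that cube before time $T+1$ with probability at most $\varepsilon$. Every cost thus changes by at most $C\varepsilon$. We assume this has been done, and enlarge $\Lambda$ accordingly. Periodic copies of grid points are identified.

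The constant $R=(T+2)\Lambda$ bounds every remaining cost. Since $g\in C^{1,1}$, prolonging the horizon by at most $s$ changes a conditional expected cost by at most $Cs$.

### C. Model of computation

We count operations on real numbers. These include comparisons, rounding, square roots, exponentials, drawing uniform or Gaussian variables, and evaluating the data and their first derivatives at a point.

## III. Computation of abstractions

We proceed in three steps. We replace (1), (2) by a problem for a moving center. We impose the Bellman inequality of that problem at the nodes of a grid, which gives lower bounds. Finally, we turn solutions of the dual program into controllers, which gives upper bounds.

### A. Moving supports

For $t\in[-1,T+1]$ and $|y|\le1$ put

$$\varphi(t,y)=K(t)\Big(\frac{|y|^2}{2}-\frac{|y|^4}{400}\Big),\qquad K(t)=K_0e^{\lambda(T+1-t)}. \tag{3}$$

The constants $K_0\ge3R$ and $\lambda>0$ are fixed in Section IV. Note that $\varphi\ge0$, and that $\varphi(t,y)\ge R$ if $|y|=1$.

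A *motion* of the center $z$ is a tuple $\xi=(\alpha,\beta,\Gamma,A)$ with $\alpha\in\mathbb R$, $\beta\in\mathbb R^n$, $\Gamma\in\mathbb R^{n\times m}$ and symmetric $A\in\mathbb R^{n\times n}$ such that

$$\begin{pmatrix}\alpha I&\Gamma^*\\ \Gamma&A\end{pmatrix}\succeq0,\qquad |\beta|\le2\lambda\alpha+\frac{\operatorname{tr}A}{12}. \tag{4}$$

Its components are rates with respect to an internal clock. They describe the passage of time, the drift of $z$, the covariation of $z$ with $B$, and the covariance of $z$. Motions form a convex cone. We put

$$\|\xi\|=\alpha+\operatorname{tr}A,\qquad \mathcal A_\xi=\alpha\partial_t+\langle\beta,\nabla\rangle+\tfrac12\operatorname{tr}(A\nabla^2).$$

If the plant is at $x=z+y$, then $\varphi(t,x-z)$ plus the accumulated cost has the drift

$$f(t,z,y,u,\xi)=\alpha\big(\partial_t\varphi+\ell\big)+\langle\nabla\varphi,\alpha b-\beta\rangle+\tfrac12\operatorname{tr}\big(S\,\nabla^2\varphi\big), \tag{5}$$

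where $S=\alpha\sigma\sigma^*-\sigma\Gamma^*-\Gamma\sigma^*+A$. Here $\varphi$ is evaluated at $(t,y)$ and the data at $(z+y,u)$. By (4), $S\succeq0$. We charge the center for the worst position of the plant:

$$L(t,z,u,\xi)=\max_{|y|\le1}f(t,z,y,u,\xi),\qquad \gamma(z)=\max_{|y|\le1}\big(g(z+y)-\varphi(T,y)\big). \tag{6}$$

The next result says that these costs are semiconcave and that the worst-case charge loses nothing. It is proved in Section IV.

**Proposition 1.** *The constants $K_0$, $\lambda$ and a constant $\Theta$ can be chosen such that the following holds.*

*(a) Both maximizations in (6) are concave. The function $L$ is convex and positively homogeneous in $\xi$, satisfies $0\le L\le C\|\xi\|$, and has Lipschitz constant $C\|\xi\|$ in $(t,z)$. Moreover, $0\le\gamma\le R$, and both $L-C\|\xi\||z|^2$ and $\gamma-C|z|^2$ are concave in $z$.*

*(b) For every $x$ and every admissible $u$ there is a process $dz_t=\beta_tdt+\Gamma_tdB_t$ with deterministic $z_0$ and $|x-z_0|\le1/2$ such that $\xi_t=(1,\beta_t,\Gamma_t,\Gamma_t\Gamma_t^*)$ is a motion, $\mathbb E\int_0^T\|\xi_t\|\,dt\le\Theta$, and*

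$$J(x,u)=\varphi(0,x-z_0)+\mathbb E\Big[\int_0^TL(t,z_t,u_t,\xi_t)\,dt+\gamma(z_T)\Big]. \tag{7}$$

We will use part (a) in the following form, which we call the *averaging rule*. Let a random point $(t',z')$ satisfy $\mathbb Ez'=z$, $|t'-t|\le C\varepsilon$ and $|z'-z|\le C\sqrt\varepsilon$. Then

$$\mathbb E\,L(t',z',u,\xi)\le L(t,z,u,\xi)+C\varepsilon\|\xi\|.$$

The same holds for $\gamma(z)$ and $\varphi(t,x-z)$, with error $C\varepsilon$.

### B. State space quantization

Let $r=\lceil C\log(1/\varepsilon)\rceil$, with $C$ as required by Lemma 3 in the Appendix, and let $h=1/\lceil r/\sqrt\varepsilon\,\rceil$. The *nodes* are the points of $h^2\mathbb Z\times h\mathbb Z^n$, and $v=h^{n+2}$ is the volume of a cell. We write $\zeta=(t,z)$ for points of space-time and $i,j$ for nodes.

Let $N_r$ be the $r$-fold convolution of the indicator function of $[-1/2,1/2]$, and put

$$\kappa(t,z)=v^{-1}N_r(t/h^2)\prod_{k=1}^nN_r(z_k/h),\qquad \kappa_2=\kappa*\kappa .$$

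These are even probability densities, and $\kappa_2$ is supported where $|t|\le rh^2\le\varepsilon/r$ and all $|z_k|\le rh\le\sqrt\varepsilon$. As B-splines reproduce affine functions, the weights $\pi_i(\zeta)=v\kappa(\zeta-i)$ form a probability distribution on the nodes with mean $\zeta$.

Lemma 3 shows that sums over nodes act like integrals. If $\mathcal D$ is the identity or $\mathcal A_\xi$ with $\|\xi\|\le\Theta+1$, then

$$\Big|v\sum_i\kappa(\zeta-i)\,(\mathcal D\kappa)(i-\zeta')-(\mathcal D\kappa_2)(\zeta-\zeta')\Big|\le C\varepsilon. \tag{8}$$

The same holds with $\mathcal D$ applied to the first factor instead. In both cases, the left hand side vanishes unless $\zeta-\zeta'\in\operatorname{supp}\kappa_2$.

Let $I$ be the set of nodes with $-\varepsilon\le t\le T+\varepsilon$, and $I_T$ the set of nodes with $|t-T|\le\varepsilon$. Nodes with $t=0$ are called *sites* and are identified with their spatial components. There are $\tilde O(\varepsilon^{-n/2})$ sites and $\tilde O(\varepsilon^{-n/2-1})$ nodes in $I$. Let $\Xi$ be the compact convex set of motions with $\|\xi\|\le\Theta$.

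The unknowns are numbers $c_j\in[-R,R]$, one for each node with $-2\varepsilon\le t\le T+2\varepsilon$. They define the spline $w_c=\sum_jc_j\pi_j$. We measure its violation of the Bellman inequality and of the terminal condition by

$$e_1(c)=\min_{i\in I,\ u\in U,\ \xi\in\Xi}\big(\mathcal A_\xi w_c(i)+L(i,u,\xi)\big),\qquad e_2(c)=\min_{i\in I_T}\big(\gamma(i)-w_c(i)\big).$$

Note that $e_1\le0$, since $0\in\Xi$. For a site $a$ we put

$$H_c(a)=\sum_i\pi_i(a)w_c(i)+e_1(c)+e_2(c).$$

This is a concave function of $c$, and $H_c(a)\le3R$. Our *abstraction* is the finite concave program

$$V_h(x)=\max_c\ \min_{|x-a|\le3/4}\big(H_c(a)+\varphi(0,x-a)\big). \tag{9}$$

It is not a Markov chain, because the difference operators $c\mapsto\mathcal A_\xi w_c(i)$ need not be monotone.

### C. Lower bounds from the abstraction

**Proposition 2.** *For every $x$,*

$$\min_{|x-a|\le3/4}\Big(\max_cH_c(a)+\varphi(0,x-a)\Big)\le V(x)+C\varepsilon.$$

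*Proof.* Fix $c$ and put $\hat w=v\sum_jc_j\kappa_2(\cdot-j)$. By (8), $\mathcal D\hat w(\zeta)$ differs from $\sum_i\pi_i(\zeta)\mathcal Dw_c(i)$ by at most $C\varepsilon$. We average the inequalities that define $e_1$ and $e_2$ with the weights $\pi_i(\zeta)$. Homogeneity in $\xi$ and the averaging rule then give

$$\mathcal A_\xi\hat w(t,z)+L(t,z,u,\xi)\ge\|\xi\|\big(e_1(c)/\Theta-C\varepsilon\big),\qquad \gamma(z)-\hat w(T,z)\ge e_2(c)-C\varepsilon$$

for all $t\in[0,T]$, $z$, $u$ and all motions $\xi$.

Let $u$ be admissible, let $z_t$ be the process from Proposition 1(b), and let $a$ be a site. The process $z_t+a-z_0$ has the same motions $\xi_t$, and we apply Itô's formula to $\hat w$ along it. Since $e_1\le0$ and $\mathbb E\int\|\xi_t\|dt\le\Theta$, we obtain

$$H_c(a)\le\mathbb E\Big[\int_0^TL(t,z_t+a-z_0,u_t,\xi_t)\,dt+\gamma(z_T+a-z_0)\Big]+C\varepsilon .$$

The right hand side does not depend on $c$, so we may maximize over $c$ on the left.

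Now write $z_0$ as a convex combination of the vertices $a$ of a grid cube containing it. These satisfy $|x-a|\le3/4$. Add $\varphi(0,x-a)$ to both sides and take the same convex combination. By the averaging rule and (7), the result on the right is at most $J(x,u)+C\varepsilon$. ∎

### D. Controllers from flows

A *flow* consists of three probability vectors and a family of motions. These are $\mu$ on the sites, $\eta$ on the pairs $e=(i_e,u_e)\in I\times U$, $\nu$ on $I_T$, and $\xi_e\in\Xi$ for each pair $e$. We abbreviate $\mathcal A_e=\mathcal A_{\xi_e}$ and $\tilde\mu_i=\sum_a\mu_a\pi_i(a)$. The *payoff* of the flow is

$$\Pi(c)=\sum_i\tilde\mu_iw_c(i)+\sum_e\eta_e\big(\mathcal A_ew_c(i_e)+L(i_e,u_e,\xi_e)\big)+\sum_i\nu_i\big(\gamma(i)-w_c(i)\big).$$

A flow need not conserve mass. Its defect at the node $j$ is

$$\rho_j=\sum_i(\tilde\mu_i-\nu_i)\kappa(i-j)+\sum_e\eta_e(\mathcal A_e\kappa)(i_e-j).$$

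As $v\rho_j$ is the coefficient of $c_j$ in $\Pi$, we have

$$\max_c\Pi(c)=\sum_e\eta_eL(i_e,u_e,\xi_e)+\sum_i\nu_i\gamma(i)+Rv\sum_j|\rho_j|. \tag{10}$$

**Proposition 3.** *Every flow defines, for each site $a$, a controller and a random charge with values in $[0,C/\varepsilon]$. The charge can be sampled in $\tilde O(\varepsilon^{-4})$ operations, and its mean $M(a)$ has the following properties.*

*(a) From any state $x$ with $|x-a|\le3/4$, the expected cost of the controller is at most $M(a)+\varphi(0,x-a)+C\varepsilon$.*

*(b) $\sum_a\mu_aM(a)\le\max_c\Pi(c)+C\varepsilon$.*

*Proof.* We first increase every $\alpha_e$ by $\varepsilon^3$, so that $\alpha_e>0$. This changes $\Pi$ by at most $C\varepsilon^3h^{-2}\le C\varepsilon$. Put $\delta=\varepsilon h^4r^{-n-1}$.

*Construction.* A *move along $e$* lasts for the time $\delta\alpha_e$. During the move the input is $u_e$, and the center obeys

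$$dZ=\alpha_e^{-1}(\beta_e\,dt+\Gamma_e\,dB)+\alpha_e^{-1/2}\big(A_e-\alpha_e^{-1}\Gamma_e\Gamma_e^*\big)^{1/2}dB',$$

where $B'$ is an independent Brownian motion. The increment $\Delta_e$ of $(t,Z)$ is distributed like that of a process with generator $\mathcal A_e$ run for the time $\delta$. Two applications of Dynkin's formula give

$$\mathbb E\,\kappa_2(\zeta+\Delta_e)\le(\kappa_2+\delta\mathcal A_e\kappa_2)(\zeta)+C_*\delta^2h^{-4}/v, \tag{11}$$

where the constant $C_*$ is such that $|\mathcal A_e^2\kappa_2|\le C_*h^{-4}/v$.

Let $\chi$ be the indicator function of the box $|t|\le(r+1)h^2$, $|z_k|\le(r+1)h$, and define

$$
\begin{aligned}
D_{\rm out}(\zeta)&=\delta^{-1}\sum_e\eta_e\kappa_2(i_e-\zeta)+\sum_i\nu_i\kappa_2(i-\zeta),\\
D_{\rm in}(\zeta)&=\sum_i\tilde\mu_i\kappa_2(i-\zeta)+\delta^{-1}\sum_e\eta_e\big(\kappa_2+\delta\mathcal A_e\kappa_2+C_*\delta^2h^{-4}\chi/v\big)(i_e-\zeta),
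\end{aligned}
$$

and $D=\max\{D_{\rm in},D_{\rm out}\}$.

The controller for the site $a$ draws a starting point $(t_0,Z_0)$ from the density $\sum_i\pi_i(a)\kappa_2(i-\cdot)$. Then $|t_0|\le\varepsilon$, and the time of the plant is $t-t_0$. At its current point $\zeta=(t,z)$, the controller does one of the following.

1. With probability $\eta_e\kappa_2(i_e-\zeta)/(\delta D(\zeta))$ it moves along $e$ and is charged $\delta(L(\zeta,u_e,\xi_e)+\varepsilon)$.
2. With probability $\sum_i\nu_i\kappa_2(i-\zeta)/D(\zeta)$ it *stops* and is charged $\gamma(z)$.
3. Otherwise it *aborts* and is charged $R$.

It also aborts if $D(\zeta)=0$, after any move that displaces the center by more than $h$, and after $\lceil1/(\varepsilon\delta)\rceil$ moves. After stopping or aborting, it applies an arbitrary input. The total charge lies in $[0,C/\varepsilon]$. There are $\tilde O(\varepsilon^{-4})$ decisions, each of which involves $\tilde O(1)$ nodes.

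*Proof of (a).* Let $\tau$ be the first plant time at which the controller stops or aborts, or $|X-Z|=1$. Then $\tau\le T+3\varepsilon$.

During a move before $\tau$, the drift of $\varphi(t,X-Z)+\int\ell$ equals $f/\alpha_e$, which is at most $L/\alpha_e$. The function $L$ is non-negative and Lipschitz, and $\mathbb E|Z-z|\le C\sqrt\delta$ during a move that starts at $z$. Hence the expected increase during a move is at most the charge for that move. With the averaging rule at the starting point, we get

$$\mathbb E\Big[\int_0^\tau\ell\,dt+\varphi(t_0+\tau,X_\tau-Z_\tau)\Big]\le\varphi(0,x-a)+\mathbb E[\text{charges for moves}]+C\varepsilon. \tag{12}$$

We now bound the cost that remains after $\tau$ if the horizon is $T+3\varepsilon$.

- If $|X_\tau-Z_\tau|=1$, that cost is at most $R\le\varphi$.
- If the controller aborts, it is at most the final charge $R$.
- If the controller stops, then $|\tau-T|\le3\varepsilon$. The conditional expectation of the remaining cost is at most $g(X_\tau)+C\varepsilon$. By (6), this is at most $\gamma(Z_\tau)+\varphi+C\varepsilon$.

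All charges are non-negative, so (12) proves (a) for the horizon $T+3\varepsilon$, and hence for $T$.

*Proof of (b).* Draw the site from $\mu$. Let $d_k$ be the sum of the densities of the first $k$ points at which one of the decisions 1–3 is taken. We claim that $d_k\le D_{\rm in}$ for all $k$.

Assume $d_k\le D$, which is true for $k=0$. Then the starting points of those among the first $k$ moves that go along $e$ have total density at most $\delta^{-1}\eta_e\kappa_2(i_e-\cdot)$. Consider their end points, discarding displacements larger than $h$. By (11), their density is at most the term for $e$ in $D_{\rm in}$. Adding the density of the initial point gives $d_{k+1}\le D_{\rm in}$, which proves the claim.

It follows that moves along $e$ and stops occur with total densities at most $\delta^{-1}\eta_e\kappa_2(i_e-\cdot)$ and $\sum_i\nu_i\kappa_2(i-\cdot)$, respectively. By the averaging rule, their expected charges add up to at most

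$$\sum_e\eta_eL(i_e,u_e,\xi_e)+\sum_i\nu_i\gamma(i)+C\varepsilon. \tag{13}$$

The expected number of moves is at most $1/\delta$. The limit on that number is thus reached with probability at most $\varepsilon$. A displacement larger than $h$ has probability at most $C\delta^2h^{-4}$ per move, and at most $C\varepsilon$ in total.

Decision 3 has probability at most $\int(D-D_{\rm out})\le\|D_{\rm in}-D_{\rm out}\|_{L^1}$. By (8) and the choice of $\delta$,

$$\Big\|D_{\rm in}-D_{\rm out}-v\sum_j\rho_j\kappa(j-\cdot)\Big\|_{L^1}\le C\varepsilon.$$

The expected charge for aborting is therefore at most $Rv\sum_j|\rho_j|+C\varepsilon$. Together with (13) and (10), this proves (b). ∎

### E. Algorithmic solution

A general purpose solver for (9) would take time superlinear in the number of nodes, and would lose what the coarse grid has gained. We use instead an iteration whose length depends on that number only logarithmically.

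The maximizations in (6) and Euclidean projections onto $\Xi$ are convex programs of fixed dimension. The ellipsoid method [20] solves them to accuracy $\varepsilon^{10}$ in $\tilde O(1)$ operations. Errors of that size are absorbed in our estimates, here and in Proposition 3.

**Lemma 1.** *Consider either of the following objectives.*

*(i) $\Phi(c)=\min_{|x-a|\le3/4}(H_c(a)+\varphi(0,x-a))$, for a given $x$.*

*(ii) $\Phi(c)=\sum_a\mu_aH_c(a)$, for a given probability vector $\mu$.*

*In $\tilde O(\varepsilon^{-n/2-5})$ operations one can deterministically compute a vector $\bar c$, all $H_{\bar c}(a)$ to within $\varepsilon$, and a flow such that*

$$\max_c\Pi'(c)\le\Phi(\bar c)+C\varepsilon. \tag{14}$$

*In case (i), $\mu$ is supported where $|x-a|\le3/4$, and $\Pi'=\Pi+\sum_a\mu_a\varphi(0,x-a)$. In case (ii), the flow has the given $\mu$, and $\Pi'=\Pi$.*

*Proof.* In both cases, $\Phi(c)$ is the minimum of $\Pi'(c)$ over the permitted flows. Start with uniform $\eta$ and $\nu$, with uniform $\mu$ in case (i), and with $\xi_e=0$. For $k=1,\dots,k_{\max}$, let $c^k$ maximize the payoff $\Pi'_k$ of the current flow. That is, $c^k_j=R\operatorname{sign}\rho_j$.

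Then update the flow. For each pair $e$ put

$$l^k_e(\xi)=\mathcal A_\xi w_{c^k}(i_e)+L(i_e,u_e,\xi).$$

Update $\eta$ by multiplicative weights with the losses $l_e^k(\xi_e^k)$. Update each $\xi_e$ by a projected subgradient step for $l^k_e$. A subgradient of $L$ is obtained from a maximizer in (6), since $f$ is linear in $\xi$. Finally, update $\nu$, and in case (i) also $\mu$, by multiplicative weights, with their coefficients in $\Pi'_k(c^k)$ as losses.

The derivatives of $w_c$ that occur here are bounded by $4Rh^{-2}$. Hence all losses, and the Lipschitz constants of the convex functions $l_e^k$, are bounded by some $G=\tilde O(\varepsilon^{-1})$.

We use two regret bounds, which hold for arbitrary sequences of such losses. Multiplicative weights on $s$ alternatives has average regret $O(G\sqrt{\log(s)/k_{\max}})$ [17]. Projected subgradient descent on a bounded convex set has average regret $O(G/\sqrt{k_{\max}})$ [18]. Applying one after the other, with suitable $k_{\max}=\tilde O(\varepsilon^{-4})$, gives

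$$\frac1{k_{\max}}\sum_k\sum_{e'}\eta^k_{e'}\,l^k_{e'}(\xi^k_{e'})\le\frac1{k_{\max}}\sum_kl_e^k(\xi)+\varepsilon$$

for every $e$ and every $\xi\in\Xi$. Similar bounds hold for $\nu$ and $\mu$. The losses are affine in $c$. So if $\bar c$ is the average of the $c^k$, then the average of the numbers $\Pi'_k(c^k)$ is at most $\Phi(\bar c)+3\varepsilon$.

The output flow is obtained by averaging $\mu^k$, $\nu^k$, $\eta^k$ and the products $\eta_e^k\xi_e^k$. By convexity of $L$, its payoff at any $c$ is at most the average of the numbers $\Pi'_k(c)\le\Pi'_k(c^k)$. This proves (14).

Each iteration takes $\tilde O(\varepsilon^{-n/2-1})$ operations, as $\kappa$ covers $\tilde O(1)$ nodes. Another $k_{\max}$ subgradient steps for each pair $e$ yield $e_1(\bar c)$ to within $\varepsilon$. ∎

We can now state the main results.

**Theorem 1.** *Assume (H) and let $x\in[-1,1]^n$. The abstraction (9) satisfies*

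$$|V_h(x)-V(x)|\le C\varepsilon\le C'h^2\log^2(1/h).$$

*A deterministic algorithm computes $V(x)$ to within $\varepsilon$ in $\tilde O(\varepsilon^{-n/2-5})$ operations, together with a randomized controller whose expected cost from $x$ is at most $V(x)+\varepsilon$.*

*Proof.* Apply Lemma 1(i). Draw a site from the resulting $\mu$ and run its controller from Proposition 3. If $\bar J$ denotes the expected cost, then

$$V(x)\le\bar J\le\max_c\Pi'(c)+C\varepsilon\le\Phi(\bar c)+C\varepsilon\le V_h(x)+C\varepsilon\le V(x)+C\varepsilon.$$

The second inequality is Proposition 3, and the third is (14). The last follows from Proposition 2, since a maximum of minima does not exceed the minimum of the maxima. The algorithm returns its approximation of $\Phi(\bar c)$. ∎

Applying Theorem 1 once for every site would double the exponent again. We avoid this by treating many sites at once and testing which of them have been served well.

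**Theorem 2.** *Assume (H). A randomized algorithm uses $\tilde O(\varepsilon^{-n/2-8})$ operations and, with probability at least $1-\varepsilon$, returns the following.*

*(a) Numbers $\omega(a)$ for $\tilde O(\varepsilon^{-n/2})$ sites such that*

$$\hat V(x)=\min_{|x-a|\le3/4}\big(\omega(a)+\varphi(0,x-a)\big)$$

*satisfies $|\hat V-V|\le\varepsilon$ on $[-1,1]^n$.*

*(b) A randomized controller whose expected cost is at most $V(x)+\varepsilon$ from every $x\in[-1,1]^n$.*

*Proof.* We proceed in rounds. Initially all sites are *open*. In each round we apply Lemma 1(ii) with $\mu$ uniform on the open sites. By Proposition 3(b) and (14), there is a constant $C_1\ge1$ such that

$$\sum_a\mu_a\big(M(a)-H_{\bar c}(a)\big)\le C_1\varepsilon.$$

Each difference is at least $-3R$. Therefore a fraction of at least $\varepsilon/C$ of the open sites satisfies

$$M(a)\le H_{\bar c}(a)+2C_1\varepsilon. \tag{15}$$

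For each open site, let $\hat M(a)$ be the average of $\lceil C\varepsilon^{-3}\log(1/\varepsilon)\rceil$ independent samples of its charge. The charge lies in $[0,C/\varepsilon]$, so its variance is at most $CM(a)/\varepsilon$. By Bernstein's inequality,

$$|\hat M(a)-M(a)|\le\varepsilon(1+M(a)) \tag{16}$$

fails with probability at most $\varepsilon^{n+3}$.

We *close* the site $a$ if $\hat M(a)$ exceeds the computed value of $H_{\bar c}(a)$ by at most $C_2\varepsilon$. We then set $\omega(a)=\hat M(a)$ and assign the current flow to $a$.

Suppose (16) always holds. Since $H_{\bar c}\le3R$, we can choose $C_2$ such that every site satisfying (15) is closed. All sites are then closed after $C\varepsilon^{-1}\log(1/\varepsilon)$ rounds, and we halt after that many rounds in any case. By a union bound, our supposition fails with probability at most $\varepsilon$. Each round takes

$$\tilde O\big(\varepsilon^{-n/2-5}+\varepsilon^{-n/2}\varepsilon^{-3}\varepsilon^{-4}\big)$$

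operations, which gives the stated count.

For a closed site, (16) implies $M(a)\le C$. Hence

$$M(a)-C\varepsilon\le\omega(a)\le\max_cH_c(a)+C\varepsilon.$$

Given $x$, choose a site that attains $\hat V(x)$ and run its controller. By Propositions 3(a) and 2, its expected cost $\bar J$ satisfies

$$V(x)\le\bar J\le\hat V(x)+C\varepsilon\le V(x)+C\varepsilon.\qquad∎$$

## IV. Concavity of the transition cost

It remains to prove Proposition 1. The idea is to place the center such that $\nabla\varphi(t,X_t-z_t)$ equals the adjoint state. The adjoint equation then says that the true position of the plant is a critical point of $y\mapsto f$. If that map is concave, the true position is also the worst one, and (6) loses nothing.

The decay of $K$ provides concavity of the fixed strength $\lambda\alpha$. However, the curvature of $\sigma$ contributes a term of size $|\Gamma|$ and of unknown sign, and the adjoint equation bounds $\Gamma$ only in mean square. The quartic term in (3) adds concavity proportional to $\operatorname{tr}A$, which dominates that term when $\Gamma$ is large.

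Write $\varphi=K(t)\varphi_0(y)$. Direct differentiation shows that for $|y|\le1$ and unit vectors $s,s'$,

$$
\begin{gathered}
|\nabla\varphi_0|\le1,\qquad 0.97\,I\preceq\nabla^2\varphi_0\preceq I,\\
|\nabla^3\varphi_0[s,s,s']|\le0.06,\qquad \nabla^4\varphi_0[s,s,s',s']\le-0.02 .
\end{gathered}
\tag{17}
$$

In this section, $C_0$ denotes constants that depend neither on $\lambda$ nor on $K_0\ge1$.

**Lemma 2.** *If $\lambda$ is sufficiently large, then $\nabla_y^2f\preceq-K(t)\|\xi\|I/400$ on $|y|\le1$, for every motion $\xi$.*

*Proof.* Differentiate $f/K$ twice with respect to $y$ in the direction of a unit vector $s$. By (17), the terms are bounded as follows.

- The term $\alpha\partial_t\varphi/K=-\lambda\alpha\varphi_0$ contributes at most $-0.97\lambda\alpha$.
- The term $-\langle\nabla\varphi_0,\beta\rangle$ contributes at most $0.06|\beta|$.
- If both derivatives fall on $\nabla^2\varphi_0$ in the trace, the contribution is at most $-0.01\operatorname{tr}S$, because $S\succeq0$.
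- Every other term is a bounded multiple of $\alpha$ or of an entry of $\Gamma$. Together they contribute at most $C_0(\alpha+|\Gamma|)$.

We have $\operatorname{tr}S\ge\operatorname{tr}A-C_0|\Gamma|$, and (4) implies $|\Gamma|^2\le\alpha\operatorname{tr}A$. Using the bound on $\beta$ in (4), the sum of all contributions is at most

$$-0.85\lambda\alpha-0.005\operatorname{tr}A+C_0\big(\alpha+\sqrt{\alpha\operatorname{tr}A}\big).$$

By Young's inequality, this is at most $-(\alpha+\operatorname{tr}A)/400$ for large $\lambda$. ∎

*Proof of Proposition 1.* (a) The function $f$ is linear in $\xi$, and (4) gives $|\beta|+|\Gamma|\le C\|\xi\|$. This yields convexity, homogeneity, the upper bound and the Lipschitz bound for $L$. At $y=0$ we have $f=\alpha\ell+K\operatorname{tr}(S)/2\ge0$, so $L\ge0$.

By (H), the second derivatives of $f$ with respect to $(z,y)$ are bounded by $C\|\xi\|$. Together with Lemma 2 and Young's inequality, this shows that $f-C\|\xi\||z|^2$ is jointly concave in $(z,y)$ for large $C$. Maximization over $y$ in a convex set preserves concavity in $z$.

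If $K_0\ge2\Lambda$, then $g(z+y)-\varphi(T,y)$ is strongly concave in $y$, and the same argument applies to $\gamma$. Clearly $0\le\gamma\le R$.

(b) Let $(p,q)$ solve the adjoint equation

$$dp_t=-\Big((Db)^*p_t+\sum_k(D\sigma_k)^*q_{t,k}+\nabla\ell\Big)dt+q_t\,dB_t,\qquad p_T=\nabla g(X_T), \tag{18}$$

where the derivatives of the data are evaluated at $(X_t,u_t)$. This linear backward equation has bounded coefficients, and therefore a unique square integrable adapted solution [21, Ch. 7]. Itô's formula for $e^{C_0t}|p_t|^2$, conditioned on the past, gives

$$|p_t|\le P,\qquad \mathbb E\int_0^T|q_t|^2dt\le P^2,$$

with a constant $P$ that depends only on $n$, $m$, $T$ and $\Lambda$. The value $p_0$ is deterministic.

Put $K_0=\max\{4P,3R,2\Lambda,1\}$. The map $\nabla\varphi_0(y)=(1-|y|^2/100)y$ is a diffeomorphism on the unit ball. Hence the equation

$$\nabla\varphi(t,y_t)=p_t$$

defines an Itô process $y_t$ with $|y_t|\le1/2$. Put $z_t=X_t-y_t$, and write $dz_t=\beta\,dt+\Gamma\,dB_t$. Then $y_t$ has drift $b-\beta$ and diffusion coefficient $Q=\sigma-\Gamma$. Comparing the Itô differential of $\nabla\varphi(t,y_t)$ with (18) gives $q=\nabla^2\varphi\,Q$ and

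$$\partial_t\nabla\varphi+\nabla^2\varphi\,(b-\beta)+\tfrac12\sum_k\nabla^3\varphi[Q_k,Q_k,\cdot]+(Db)^*\nabla\varphi+\sum_k(D\sigma_k)^*\nabla^2\varphi\,Q_k+\nabla\ell=0. \tag{19}$$

We check that $\xi_t=(1,\beta,\Gamma,\Gamma\Gamma^*)$ is a motion. The matrix condition in (4) is obvious. Divide (19) by $K$ and use (17) to obtain

$$0.97\,|b-\beta|\le\lambda+0.03|Q|^2+C_0(1+|Q|).$$

We have $|Q|^2\le2|\Gamma|^2+C_0$ and $0.06/0.97<1/12$. Thus $|\beta|\le2\lambda+|\Gamma|^2/12$ if $\lambda$ is large enough. We fix $\lambda$ so that both this and Lemma 2 hold. Since $|Q|\le|q|/0.97$, the expectation of $\int_0^T\|\xi_t\|dt$ is bounded by a constant, which we take for $\Theta$.

For the motion $\xi_t$ we have $S=(\sigma-\Gamma)(\sigma-\Gamma)^*$. Differentiating (5) shows that the left hand side of (19) is $\nabla_yf(t,z_t,y_t,u_t,\xi_t)$. By Lemma 2, $y_t$ is therefore a maximizer in (6). Hence $L(t,z_t,u_t,\xi_t)$ equals $\ell(X_t,u_t)$ plus the drift of $\varphi(t,y_t)$, and

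$$\mathbb E\int_0^TL\,dt=\mathbb E\Big[\int_0^T\ell\,dt+\varphi(T,y_T)\Big]-\varphi(0,y_0).$$

Likewise, $\nabla g(X_T)=\nabla\varphi(T,y_T)$ and concavity give $\gamma(z_T)=g(X_T)-\varphi(T,y_T)$. Adding the two identities proves (7). ∎

## V. Examples

We now show by examples that the exponent $n/2$ cannot be essentially improved, and that it does not extend to adversarial disturbances.

In the *adversarial problem*, we have $\sigma=0$, and $b$ and $\ell$ may depend on a disturbance $w$ with values in a finite set. Its value is the infimum, over causal input strategies, of the supremum of the cost over all disturbance signals.

We use the following consequence of [22]. If SETH holds, there is no $\delta>0$ for which Subset Sum with $N$ items and target $t$ can be solved in time $t^{1-\delta}N^{O(1)}$. In parts (b) and (c) below, an algorithm is a deterministic Turing machine with an oracle that evaluates the data and their first derivatives to $O(\log(1/\varepsilon))$ digits.

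**Theorem 3.** *Let $T=2$ and $k\ge2$, and let $\Lambda$ be sufficiently large in terms of $n$ and $k$.*

*(a) Let $|U|=2n$. Every algorithm that computes $V(0)$ to within $\varepsilon$ with probability at least $2/3$, for all data satisfying (H), makes $\Omega(\varepsilon^{-n/2})$ evaluations in the worst case.*

*Now assume SETH and let $n\ge3$ and $|U|=2$. Restrict the data to those with $\sigma=0$ whose derivatives up to order $k$ are bounded by $\Lambda$.*

*(b) No algorithm computes $V(0)$ to within $\varepsilon$ in time $O(\varepsilon^{-s})$ with $s<n/2-1$.*

*(c) No algorithm computes the value at $0$ of the adversarial problem, with $2n-4$ disturbance values, to within $\varepsilon$ in time $O(\varepsilon^{-s})$ with $s<n-2$.*

*Proof.* (a) This is the classical argument for global optimization [23]. Let $\dot x=u$, where $u$ ranges over the signed coordinate vectors, and let $\ell=0$. Every point of a fixed cube around $0$ is attainable at time $T$. That cube contains $\Omega(\varepsilon^{-n/2})$ disjoint balls of radius $\sqrt\varepsilon$. Each supports a terminal cost $g$ with minimum $-3\varepsilon$ that satisfies (H). To distinguish $g=0$ from a randomly chosen one of these, an algorithm must evaluate $g$ in a fixed fraction of the balls.

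(b), (c) Let an instance of Subset Sum be given, with items $a_1,\dots,a_N\le t$ and target $t$. Put $d=n-2$ and $Q=\lceil(t+1)^{1/d}\rceil$. Let $v_i\in\{0,\dots,Q-1\}^d$ be the vector of digits of $a_i$ in base $Q$.

A subset of the items sums to $t$ iff its digit vectors sum to some $v^*\in\{0,\dots,NQ\}^d$ with $\sum_jv^*_jQ^{j-1}=t$. Each component of such a vector is determined modulo $Q$ by the preceding ones. So there are at most $(N+1)^d$ candidates, and it suffices to treat one $v^*$.

Fix non-negative, piecewise polynomial functions of class $C^k$ with the following properties.

- $\chi$ is supported in $[0.5,0.7]$ and has integral $1$.
- $\chi_1$ is supported in $[0.4,0.8]$ and equals $1$ on $[0.5,0.7]$.
- $\chi_2$ is supported in $[-0.2,0.2]$ and equals $1$ on $[-0.1,0.1]$.
- $\psi$ equals $0$ below $-0.05$ and $1$ above $0.05$.

The state is $(\theta,\eta,y)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and $U=\{-1,1\}$. We set

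$$\dot\theta=1,\qquad \dot\eta=u,\qquad \dot y=N^{-k}\psi(N\eta)\sum_{i=1}^N\chi(N\theta-i+1)\,v_i/Q,$$

$$\ell_0=N^{-k}\chi_2(N\eta)\sum_{i=1}^N\chi_1(N\theta-i+1).$$

The derivatives of these data up to order $k$ are bounded independently of the instance. Put $\varrho=N^{-k-1}/Q$ and $y^*=\varrho v^*$.

Call the times at which $N\theta-i+1\in[0.5,0.7]$ the $i$th *window*. Suppose $|N\eta|\le0.05$ at some time in a window. Then $|N\eta|\le0.1$ on a part of that window of length $0.05/N$, so that $\int\ell_0\,dt\ge N^{-k-1}/20$. If this never happens, $\psi(N\eta)$ is constantly $0$ or constantly $1$ on each window. Then $y(1)$ equals $\varrho$ times the sum of a subset of the $v_i$.

Conversely, every subset can be realized with $\ell_0\equiv0$. It suffices to keep $N\eta$ close to $0.25$ or $-0.25$ on each support of $\chi_1$, and the gaps between these supports leave enough time to change sides.

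For (b), take $\ell=\ell_0$ and $g=|y-y^*|^2$. For (c), take $g=0$ and

$$\ell=\ell_0+\chi(\theta-1)\langle w,y-y^*\rangle,$$

where $w$ ranges over the signed coordinate vectors of $\mathbb R^d$. In both cases we cut off outside a fixed ball that contains all attainable $y$. As $y$ is constant after time $1$, the worst disturbance contributes $\|y(1)-y^*\|_\infty$.

If some subset of the $v_i$ sums to $v^*$, the value is $0$. Otherwise it is at least $\varrho^2/20$ in (b) and at least $\varrho/20$ in (c). These cases are distinguished with $1/\varepsilon=Q^2N^{O(1)}$ and $1/\varepsilon=QN^{O(1)}$, respectively, up to constant factors. An oracle call can be simulated in time polynomial in $N$ and $\log t$. An exponent $s<d/2$ in (b), or $s<d$ in (c), would thus solve Subset Sum in time $t^{1-\delta}N^{O(1)}$ for some $\delta>0$. ∎

## VI. Conclusions

We have shown that finite horizon control of diffusions with $C^{1,1}$ data and finitely many inputs has complexity exponent $n/2$, up to an additive constant. The quadratic accuracy that [3] obtained for attainable sets of single cells thus extends to value functions and controllers, in the presence of noise that may be degenerate, controlled and state dependent. Under SETH, no comparable saving is possible for adversarial disturbances.

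The monotone schemes of [4]–[8] remain far simpler, and their error bounds need only Lipschitz data. Our gain is asymptotic. The exponent of Theorem 1 is below $2n$ for $n\ge4$ and below $n$ for $n\ge11$. The hidden factors grow rapidly with $n$, $T$ and $\Lambda$, and we have not implemented the method. Theorems 1 and 2 count operations on real numbers, whereas Theorem 3(b), (c) concerns Turing machines; we have not analyzed rounding errors.

Our controllers observe the driving noise and are not finite automata. Hard state constraints and infinite horizons are not covered. It remains open whether the additive constants $5$ and $8$ can be removed.

## Appendix

**Lemma 3.** *If $r=\lceil C\log(1/\varepsilon)\rceil$ with sufficiently large $C$, then (8) holds, with $\mathcal D$ applied to either factor.*

*Proof.* For $k\le r-1$, the derivative $N_r^{(k)}$ is the $k$th central difference of $N_{r-k}$. Hence its supremum, its $L^1$-norm, and the sum of its absolute values over any translate of $\mathbb Z$ are all at most $2^k$.

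Let $l\le2$, $k=r-3$, and $F(s)=N_r(a-s)N_r^{(l)}(s-a')$ for arbitrary $a,a'\in\mathbb R$. Leibniz's rule gives $\|F^{(k)}\|_{L^1}\le4^{k+1}$. By Poisson's summation formula,

$$\Big|\sum_{j\in\mathbb Z}F(j)-N_{2r}^{(l)}(a-a')\Big|\le2\sum_{j\ge1}\frac{4^{k+1}}{(2\pi j)^k}\le16\,(2/\pi)^k .$$

For each partial derivative that occurs in $\mathcal D$, both terms in (8) are scaled products of $n+1$ one-dimensional expressions of this kind, each bounded by $4$. Their difference is thus at most $Cv^{-1}h^{-2}(2/\pi)^r$. Since $1/h\le2r/\sqrt\varepsilon$, this is at most $\varepsilon$ for the stated $r$. The version with $\mathcal D$ on the first factor follows by exchanging $\zeta$ and $\zeta'$ for each partial derivative, as $\kappa$ is even. ∎
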